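\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\qv}[1]{\langle #1\rangle}

\title{\bf Nearly Unstable Integer-Valued ARCH Processes of Unbounded Order and Efficient Unit Root Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the order of a Poisson integer-valued ARCH (INARCH) process may be before ignorance of its parameters costs power in a unit root test. The process starts at zero, its coefficients are arbitrary nonnegative numbers, and its intercept is bounded away from zero. We prove that a test can hold its asymptotic level uniformly over all such models of order $p_n$, and match at a preassigned local alternative the power of an oracle who knows the intercept and the lag distribution, if and only if $p_n=o(n)$. No condition is placed on the other autoregressive roots. The test still matches an oracle who sees the complete counts when each event is reported with an unknown probability $q$, after an independent delay of at most $p_n$ with unknown law, provided that $q\gg(m/n)^2$, where $m$ is the mean lag. This threshold is sharp when the product of the intercept and $m$ is bounded. The level and the limiting local power have the same form for non-Poisson counts with variance proportional to the mean and a fourth moment bound, and infinite order is allowed under a tail condition. The proofs use a fluctuation theorem that is uniform in the lag distribution, and a data-driven moving average that recovers the local likelihood ratio of the complete counts from the reports.
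\end{abstract}

{\it\textbf{Keywords}:} Adaptive testing; Count time series; Cox--Ingersoll--Ross diffusion; Power envelope; Under-reporting.

\section{Introduction}

The local-to-unity theory of Chan and Wei (1987) and Phillips (1987) describes autoregressions whose largest root is at distance of order $1/n$ from one, where $n$ is the sample size. Within this theory, Elliott et al.\ (1996) found the power envelope of unit root tests for Gaussian series. The main obstacle in using such tests is the unknown short-run dynamics. Said and Dickey (1984) and Chang and Park (2002) justify augmented regressions with $o(n^{1/3})$ and $o(n^{1/2})$ lags, respectively, for a fixed data generating process. Moving average roots near the unit circle cause size distortions (Ng and Perron, 2001), and without restrictions on the dynamics no test has power above its size (Cochrane, 1991; Blough, 1992; Faust, 1996).

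For counts, a standard class is formed by the INGARCH models of Ferland et al.\ (2006) and Fokianos et al.\ (2009). Barreto-Souza and Chan (2024) studied its first-order member, with conditional mean $\beta+\alpha X_{t-1}$ and $\alpha$ near one. They obtained a Cox--Ingersoll--Ross (CIR) limit, built a least squares unit root test for known $\beta$, applied it to daily COVID-19 deaths, and raised the problem of higher-order models. Related diffusion limits are known for branching processes (Wei and Winnicki, 1989), INAR processes of fixed order (Barczy et al., 2011), Hawkes processes (Jaisson and Rosenbaum, 2015) and the INGARCH(1,1) process (Michel, 2020). On the inferential side, Drost et al.\ (2009) found the limit experiment of the nearly unstable INAR(1) model, and Anne et al.\ (2026) treated first-order affine models with unknown intercept. Lu (2026) estimated the intercept consistently at a unit root. Lu and Isp\'any (2026) obtained a feasible unit root test for INAR(2) processes, valid at each fixed parameter value. In other directions, Herrera-Mar\'in (2026) studies limits to learning the distance to criticality for heavy-tailed Hawkes processes, and Wilting and Priesemann (2018) estimate the persistence of a first-order process under subsampling.

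This paper asks when a unit root in counts can be tested efficiently with no knowledge of the dynamics. Write the conditional mean as
\[
\lambda_t=\beta+\alpha\sum_{j\ge1}g_jX_{t-j},
\]
where $g$ is a probability distribution of lags with mean $m$, and start the process at zero. In an epidemic, $\alpha$ is the reproduction number, $g$ is the generation interval and $\beta$ is the importation rate. Deaths are then a delayed subsample of the counts $X_t$, so we allow for this kind of observation as well. Our benchmark is an oracle who sees every $X_t$, knows $\beta$ and $g$, and applies the Neyman--Pearson test of $\alpha=1$ against $\alpha=1-(\bar h/n)\sqrt{m/\beta}$, for a preassigned $\bar h>0$. For Poisson counts with $\beta$ bounded away from zero we prove the following.
\begin{enumerate}
\item A test can hold its asymptotic level and attain the power of the oracle, uniformly over all INARCH($p_n$) models, if and only if $p_n=o(n)$ (Corollary \ref{cor:iff}). The lag distribution may be periodic or nearly so, its mean may diverge, and $\beta$ has no upper bound.
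\item The same test has power tending to one along every sequence of alternatives with $n(1-\alpha)\sqrt{\beta/m}\to\infty$ (Theorem \ref{thm:test}).
\item These properties survive independent thinning with unknown probability $q\gg(m/n)^2$ and independent delays of at most $p_n$. If $\beta m$ is bounded and $q=O((m/n)^2)$, the power of the oracle is unattainable (Theorem \ref{thm:lower}).
\end{enumerate}
The positive results extend to infinite order under a tail condition, and so to INGARCH models of any order with nonnegative coefficients. To our knowledge, earlier unit root theory for counts offers neither uniformity over growing orders nor efficiency under incomplete reporting.

The difficulty is that the informative fluctuations have relative size $(\beta m)^{-1/2}$. This can be arbitrarily small compared with the deterministic oscillations produced by an unknown $g$. We do not estimate $g$. We apply the moving average that brings the cumulative reports closest to a parabola. This filter commutes with the ideal filter built from $g$, and that forces the two to give nearly the same low-frequency contrasts (Lemma \ref{lem:filter}). Commuting a fitted filter with an ideal one is a device from adaptive denoising (Goldenshluger and Nemirovski, 1997). We also borrow the inverse-time weights of Lu (2026), pre-averaging (Jacod et al., 2009), and the point-optimal approach of Elliott et al.\ (1996).

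Section \ref{sec:model} defines the model and proves the fluctuation theorem. Section \ref{sec:rec} recovers the likelihood from the reports. The test is given in Section \ref{sec:urt} and the impossibility results in Section \ref{sec:sharp}. Section \ref{sec:disc} discusses limitations and open problems.

\section{Model and the Fluctuation Theorem}\label{sec:model}

Fix a constant $C_0\ge3$, a sequence $\delta=\delta_n\to0$ and integers $p=p_n$ with $1\le p\le\delta n$. All parameters may depend on $n$, which is suppressed in the notation and taken large. The letter $C$ denotes constants depending only on $C_0$. We write $(w*x)_t=\sum_jw_jx_{t-j}$, $\Delta x_t=x_t-x_{t-1}$, and $\|\cdot\|_2$ for the $L^2$ norm.

\begin{definition}\label{def:model}
Let $X_t=0$ for $t\le0$. Let $X_1,\dots,X_n$ be nonnegative integer random variables with natural filtration $(\cF_t)$, such that, with $\varepsilon_t=X_t-\lambda_t$,
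\begin{gather*}
E(X_t|\cF_{t-1})=\lambda_t=\beta+\alpha(g*X)_t,\\
E(\varepsilon_t^2|\cF_{t-1})=\sigma^2\lambda_t,\qquad E(\varepsilon_t^4|\cF_{t-1})\le C_0(\lambda_t+\lambda_t^2).
\end{gather*}
Here $\alpha\in[0,1]$, $\beta\ge1/C_0$, $\sigma^2\in[1/C_0,C_0]$, and $g$ is the law of a lag $L\in\{1,\dots,n\}$. Each counted event is reported with probability $q$, after a delay with law $f$ on $\{0,\dots,p\}$, independently of everything else. We observe $R_1,\dots,R_n$, where $R_t$ is the number of reports received by time $t$. Put
\[
m=E(L),\qquad\Lambda=\frac{\beta n^2}{m},\qquad\rho=\frac{\sigma}{\sqrt{\beta m}},\qquad c=\frac{n(1-\alpha)}{m},\qquad h=\frac c\rho .
\]
The class $\cM_n$ consists of all such models that satisfy
\[
\text{(A)}\quad E\{(L-p)_+^2\}\le\delta\rho nm,\qquad\qquad\text{(B)}\quad q\ge\Big(\frac{m}{\delta n}\Big)^2 .
\]
A model is called Poisson if $X_t$ given $\cF_{t-1}$ is Poisson, in which case $\sigma=1$.
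\end{definition}

\begin{remark}
Lags of $n$ or more do not affect the sample, so an unbounded lag $L$ is replaced by $L\wedge n$. Complete observation means $q=1$ and no delay. Every completely observed model of order at most $p$ satisfies (A) and (B).

For infinite order, take for instance $\delta=1/\log n$ and $p=\lfloor n/\log n\rfloor$. Since $E\{(L\wedge n-p)_+^2\}\le nE(L-p)_+$, condition (A) eventually holds for any fixed $\beta$ and $g$ with $E(L\log L)<\infty$. This includes INGARCH models with nonnegative coefficients, whose lags have geometric tails. For $\lambda_t=\omega+a_1X_{t-1}+b_1\lambda_{t-1}$ with $\lambda_0=\beta=\omega/(1-b_1)$, the left side of (A) is at most $n^2b_1^p$. Thus (A) even allows $1-b_1=n^{-\eta}$ with $\eta<1$, if $\beta$ grows at most polynomially.
\end{remark}

Let $S_t=X_1+\dots+X_t$, and let $\kappa_j=P(L>j)/m$, $j\ge0$, which is a probability distribution. The counts themselves need not have a diffusion limit, for example when $g$ is periodic. We work with
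\[
M_t=S_t-(g*S)_t=\sum_{j\ge0}P(L>j)X_{t-j},
\]
the total reproductive value of branching process theory. For $0\le t\le n$ define
\[
Y_t=\frac{M_t}{\beta n},\quad N_t=\frac{Y_t-t/n}{\rho},\quad I_t=\frac{(g*S)_t}{\Lambda},\quad A_t=\frac{(\kappa*S)_t}{\Lambda},\quad W_t=\frac{1}{\sigma\sqrt\Lambda}\sum_{s=1}^t\varepsilon_s .
\]
Summing the model equation, and summing $M=m\kappa*X$, we get
\begin{equation}\label{eq:id}
N_t=W_t-hI_t,\qquad A_t=\frac1n\sum_{s\le t}Y_s,\qquad\qv W_t=\frac1\Lambda\sum_{s=1}^t\lambda_s=\frac{S_t}{\Lambda}-\frac{\sigma W_t}{\sqrt\Lambda}.
\end{equation}
Note that $\rho\le C_0$. Conditions (B) and (A) give
\begin{equation}\label{eq:small}
m\le\delta n,\qquad\frac{\sigma}{\sqrt{q\Lambda}}=\frac{\rho m}{n\sqrt q}\le\rho\delta,\qquad\sum_j(j-p)_+\kappa_j\le\frac{E\{(L-p)_+^2\}}{2m}\le\frac{\delta\rho n}{2}.
\end{equation}
In particular, $\kappa$ has mean at most $C\delta n$. In the next proposition, nonnegativity of $g$ takes the place of the usual conditions on autoregressive roots.

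\begin{proposition}\label{prop:mom}
For every model in $\cM_n$ and $0\le s\le t\le n$:
\begin{enumerate}
\item[(i)] $E(X_t)\le C(\Lambda/n)(t/n+\delta)$;
\item[(ii)] each of $S/\Lambda$, $I$, $A$ and $\qv W$ has an increment over $(s,t]$ of $L^2$ norm at most $C\{(t-s)/n+\delta\}$;
\item[(iii)] any two of these four sequences differ at time $t$ by at most $C\delta$ in $L^1$;
\item[(iv)] $\sum_{i=1}^nE\{(\Delta W_i)^4\}\le C\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v_0=1$ and $v_i=\alpha\sum_{j=1}^ig_jv_{i-j}$. Put $U_i=v_0+\dots+v_{i-1}$, with $U_i=0$ for $i\le0$. Then $X_t=\sum_{i=1}^tv_{t-i}(\beta+\varepsilon_i)$ and $E(X_t)=\beta U_t$. If $\alpha=1$, decomposing by the last renewal gives $\sum_{j=0}^iP(L>j)v_{i-j}=1$. Since $v$ increases with $\alpha$, summation yields $m(\kappa*U)_i\le i$ for all $\alpha\le1$. By Markov's inequality, $\kappa$ gives mass at least $1/2$ to $[0,j_0]$ for some $j_0\le C\delta n$. As $U$ is nondecreasing,
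\begin{equation}\label{eq:U}
U_i\le2(\kappa*U)_{i+j_0}\le C(i+\delta n)/m .
\end{equation}
This proves (i).

Any $i$ consecutive terms of $v$ sum to at most $U_i$, as one sees by conditioning on the first renewal among them. Hence
\begin{equation}\label{eq:var}
\Var(S_t-S_s)\le\sigma^2U_{t-s}^2E(S_t).
\end{equation}
Since $\sigma^2n^2/m^2=\rho^2\Lambda$, part (i), (\ref{eq:U}) and (\ref{eq:var}) give (ii) for $S/\Lambda$. The sequences $I$ and $A$ are averages of shifts of $S/\Lambda$, with mean shift at most $C\delta n$, and $E(S_t-S_{t-j})\le C\Lambda j/n$. Also $\|W_t\|_2\le C$, so $\|\qv W_t-S_t/\Lambda\|_2\le C\delta$ by (\ref{eq:id}) and (\ref{eq:small}). This proves (ii) and (iii).

Finally, $g_j\le P(L>j-1)$ implies $\lambda_t\le\beta+M_{t-1}\le\beta n(2+\rho\max_i|W_i|)$. By the Doob and Cauchy--Schwarz inequalities,
\[
\sum_tE(\lambda_t^2)\le\|\max_t\lambda_t\|_2\,\|\Lambda\qv W_n\|_2\le C\beta n\Lambda .
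\]
The sum in (iv) is therefore at most $C(1/\Lambda+m/n)\le C\delta$.
\end{proof}

We regard a sequence $x_t$ as the step function $u\mapsto x_{\lfloor nu\rfloor}$ on $[0,1]$. A sequence of processes is C-tight if it is tight in the Skorokhod topology and all its limit points are continuous.

\begin{theorem}\label{thm:fluct}
Along any sequence of models in $\cM_n$ with $(\rho,h)\to(\rho_*,h_*)\in[0,C_0]\times[0,\infty)$, the process $(Y,N,I)$ converges weakly in the Skorokhod topology to $(\cY,\cN,\cI)$, where
\begin{equation}\label{eq:sde}
\cY(u)=u+\rho_*\cN(u),\qquad\cN(u)=-h_*\cI(u)+\int_0^u\sqrt{\cY}\,dB,\qquad\cI(u)=\int_0^u\cY(s)\,ds,
\end{equation}
and $B$ is a standard Brownian motion. Moreover, $\cI(1)>0$ almost surely.
\end{theorem}

\begin{remark}
For $\rho_*>0$, $\cY$ is the CIR process $d\cY=(1-\rho_*h_*\cY)du+\rho_*\sqrt{\cY}\,dB$. For $\rho_*=0$, $\cY(u)=u$ and $\cN$ is Gaussian. In the first-order Poisson model with fixed $\beta$ we have $M=X$, and we recover the limit of Barreto-Souza and Chan (2024) for a zero starting value.
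\end{remark}

\begin{proof}
Since $0\le Y_t\le1+\rho\max_i|W_i|=O_p(1)$, the process $A$ is C-tight. The processes $I$ and $\qv W$ are nondecreasing, so Proposition \ref{prop:mom}(iii) shows that their uniform distance from $A$ tends to zero in probability. Square integrable martingales started at zero are tight if their predictable variations are C-tight (Jacod and Shiryaev, 2003, Theorem VI.4.13). Together with (iv), this makes $W$ C-tight.

Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that a martingale $Z$ with $Z_0=0$ satisfies
\begin{equation}\label{eq:ros}
E(Z_n^4)\le C\Big[E(\qv Z_n^2)+\sum_tE\{(\Delta Z_t)^4\}\Big].
\end{equation}
Thus $E(W_n^4)\le C$. Let $(\mathcal W,\cI)$ be a limit point of $(W,I)$. By uniform integrability, $\mathcal W$ and $\mathcal W^2-\cI$ are continuous martingales. By (\ref{eq:id}), $N$ and $Y$ converge jointly with $(W,I)$ to $\cN=\mathcal W-h_*\cI$ and $\cY(u)=u+\rho_*\cN(u)\ge0$, and $\cI=\int_0^\cdot\cY$. Hence $\mathcal W=\int_0^\cdot\sqrt{\cY}\,dB$ on an extension of the probability space. The law of a solution of (\ref{eq:sde}) is unique, by Yamada and Watanabe (1971) if $\rho_*>0$ and trivially otherwise. Finally, $\cI(1)=0$ would force $\cY\equiv0$ and $\cN\equiv0$, contradicting $\cY(u)=u+\rho_*\cN(u)$.
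\end{proof}

\section{Recovery of the Likelihood}\label{sec:rec}

We now estimate $\rho$ and the terminal values $N_n$ and $I_n$, using only the reports and the constants $p$, $\delta$ and $C_0$. Put
\[
K=\lfloor\delta^{-1/5}\rfloor,\qquad\ell=\Big\lfloor\frac{n}{K+5}\Big\rfloor,\qquad t_k=(k+3)\ell,\qquad H=\sum_{k=1}^K\frac1k .
\]
Since $\delta\ge p/n\ge1/n$, we have $n/\ell=K+O(1)$ and, for large $n$, $\ell\ge p$. For a sequence $x$, let
\[
d(x)=\min_Q\frac1n\sum_{t=p}^n|x_t-Q(t)|,
\]
where $Q$ ranges over polynomials of degree at most two.

\medskip\noindent\emph{Step 1.} Choose a probability vector $\widehat w$ on $\{0,\dots,p\}$ that minimizes $d(w*R)$, and set $F=\widehat w*R$. This is a linear program. Ties are broken by any fixed rule.

\medskip\noindent\emph{Step 2.} Let $\tau_i=(\ell-|i|)_+/\ell^2$. For $k=1,\dots,K$ define
\[
\cD_kx=(n/\ell)^2\{(\tau*x)_{t_k+\ell}-2(\tau*x)_{t_k}+(\tau*x)_{t_k-\ell}\},\qquad D_k=\cD_kF .
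\]

\noindent\emph{Step 3.} Let $\nu=Kn\sum_i(\tau*\tau)_i^2$. With the convention $x/0=0$, set
\begin{gather*}
\widehat\Lambda=\frac1H\sum_{k=1}^K\frac{D_k}{k},\qquad\widehat Y=\frac1K\sum_{k=1}^K\frac{D_k}{\widehat\Lambda},\qquad\widehat I=\frac1K\sum_{k=1}^K\Big(1-\frac kK\Big)\frac{D_k}{\widehat\Lambda},\\
\widehat V=\frac1\nu\sum_{k=1}^K\Big(\frac{D_k}{\widehat\Lambda}-1\Big)^2,\qquad\widehat\rho=\min\Big\{C_0,\big(\widehat V/|\widehat I|\big)^{1/2}\Big\},\qquad\widehat N=\frac{\widehat Y-1}{\widehat\rho}.
\end{gather*}

The following lemma is the main step. Its error bound is proportional to $\rho+c$, so it stays below the level of the fluctuations however small these are.

\begin{lemma}\label{lem:filter}
For every model in $\cM_n$ and $1\le k\le K$,
\[
E\Big|\frac{D_k}{q\Lambda}-\cD_kA\Big|\le\frac{C(\rho+c)}{K}.
\]
\end{lemma}

\begin{proof}
Write $\cD_kx=\sum_t\psi_tx_t$. The weights vanish outside $(2p,n)$, and they satisfy $\sum_t|\psi_t|\le CK^2$ and $|\Delta\psi_t|\le4n^2/\ell^4\le CK^4/n^2$. The functional $\cD_k$ annihilates linear sequences. Let $w$ be any probability vector on $\{0,\dots,p\}$, and let $x=Q+r$ with $Q$ of degree at most two. Since $w*Q-Q$ is linear,
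\[
\cD_k(w*x)-\cD_kx=\sum_{s=p}^nr_s\sum_jw_j(\psi_{s+j}-\psi_s).
\]
Choosing the best $Q$ and using $K^4p/n\le K^4\delta\le1/K$, we obtain the deterministic bound
\begin{equation}\label{eq:shift}
|\cD_k(w*x)-\cD_kx|\le Cd(x)/K .
\end{equation}

Let $\kappa^\circ$ be the image of $\kappa$ under $j\mapsto j\wedge p$, and let $F^\circ=\kappa^\circ*R$. Step 1 gives $d(F)\le d(F^\circ)$. Convolutions commute, so $\kappa^\circ*F=\widehat w*F^\circ$. Applying (\ref{eq:shift}) to both sides of this identity,
\begin{equation}\label{eq:comm}
|\cD_kF-\cD_kF^\circ|\le Cd(F^\circ)/K .
\end{equation}

Next write $F^\circ/(q\Lambda)=f*A+e$, where
\[
e=\frac{\kappa^\circ*(R-qf*S)}{q\Lambda}+\frac{f*(\kappa^\circ-\kappa)*S}{\Lambda}.
\]
Given the counts, $R_t$ is a sum of independent Bernoulli variables with total mean $q(f*S)_t$. By (\ref{eq:small}),
\begin{equation}\label{eq:rep}
\|R_t-q(f*S)_t\|_2\le C\sqrt{q\Lambda}\le Cq\Lambda\rho\delta .
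\end{equation}
By Proposition \ref{prop:mom}(i) and (\ref{eq:small}),
\[
E|((\kappa^\circ-\kappa)*S)_t|=\sum_{j>p}\kappa_jE(S_{t-p}-S_{t-j})\le C\Lambda\rho\delta .
\]
Hence $E|e_t|\le C\rho\delta$ and $E|\cD_ke|\le CK^2\rho\delta\le C\rho/K$.

For $0\le t\le n$, (\ref{eq:id}) gives
\[
A_t=\frac{t(t+1)}{2n^2}+\frac1n\sum_{s\le t}(\rho W_s-cI_s),
\]
and the last term has $L^1$ norm at most $C(\rho+c)$. Since $f$ is supported on $\{0,\dots,p\}$, each of $d(A)$, $d(f*A)$ and $d(F^\circ)/(q\Lambda)$ has expectation at most $C(\rho+c)$. Now combine (\ref{eq:comm}), the bound on $\cD_ke$, and (\ref{eq:shift}) with $w=f$ and $x=A$.
\end{proof}

\begin{lemma}\label{lem:stat}
Take any sequence of models in $\cM_n$ with $c\le H^{1/4}$, and let $r_n=(\rho+c)/\sqrt H$. Then
\[
\frac{\widehat\Lambda}{q\Lambda}=1+O_p(r_n),\quad\widehat Y=Y_n+O_p(r_n),\quad\widehat I=I_n+o_p(1),\quad\widehat V^{1/2}=O_p(\rho+r_n).
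\]
If $h$ is bounded, then also $\widehat V/\rho^2=I_n+o_p(1)$.
\end{lemma}

\begin{proof}
Let $b_{k,t}=n(\tau*\tau)_{t-1-t_k}$. These weights vanish unless $|t-t_k|<2\ell$, and
\[
0\le b_{k,t}\le n/\ell,\qquad|b_{k,t+1}-b_{k,t}|\le n/\ell^2,\qquad\sum_tb_{k,t}=n,\qquad\sum_{k\in\mathbb Z}b_{k,t}=n/\ell .
\]
Consequently $\nu=(K/n)\sum_tb_{k,t}^2$ lies between $K^2/C$ and $CK^2$. A second difference with step $\ell$ equals $\ell^2$ times the $\tau$-average of second differences with step one. Also $A_{t+1}-2A_t+A_{t-1}=\Delta Y_{t+1}/n$. So (\ref{eq:id}) and Lemma \ref{lem:filter} give
\begin{equation}\label{eq:D}
\frac{D_k}{q\Lambda}=1+\rho\xi_k-c\eta_k+e_k,\qquad\xi_k=\sum_tb_{k,t}\Delta W_t,\qquad\eta_k=\sum_tb_{k,t}\Delta I_t,
\end{equation}
with new remainders satisfying $E|e_k|\le C(\rho+c)/K$. Proposition \ref{prop:mom}(i) yields
\begin{equation}\label{eq:inc}
E(\Delta I_t)+E\{(\Delta W_t)^2\}\le Cn^{-1}(t/n+\delta).
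\end{equation}
Thus $E(\xi_k^2)\le Ck$ and $E(\eta_k)\le Ck/K$, while part (ii) gives $\|\eta_k\|_2\le C$. The variables $\xi_k$ and $\xi_{k'}$ are orthogonal if $|k-k'|\ge4$. Therefore
\[
E\Big|\frac{\widehat\Lambda}{q\Lambda}-1\Big|\le C\Big(\frac{\rho}{\sqrt H}+\frac cH+\frac{\rho+c}{K}\Big)\le Cr_n\to0 .
\]

Let $\vartheta(u)$ be either $1$ or $1-u$. The weights $K^{-1}\sum_{k=1}^K\vartheta(k/K)b_{k,t}$ are bounded. They equal $\vartheta(t/n)+O(1/K)$ for $6\ell\le t\le(K+1)\ell$, which leaves out $O(\ell)$ values of $t$. By (\ref{eq:D}) and (\ref{eq:inc}),
\[
\frac1K\sum_k\vartheta\Big(\frac kK\Big)\frac{D_k}{q\Lambda}=\frac1K\sum_k\vartheta\Big(\frac kK\Big)+\rho\sum_{t=1}^n\vartheta\Big(\frac tn\Big)\Delta N_t+O_p\Big(\frac{\rho+c}{\sqrt K}\Big).
\]
For $\vartheta=1$ the first two terms add up to $Y_n$ exactly. For $\vartheta=1-u$, summation by parts shows that they add up to $A_{n-1}+O(1/K)=I_n+o_p(1)$. Since $Y_n$ and $I_n$ are $O_p(1)$, the claims on $\widehat Y$ and $\widehat I$ follow.

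The vector with entries $(D_k-\widehat\Lambda)/(q\Lambda)-\rho\xi_k$ has Euclidean norm at most
\[
c\Big(\sum_k\eta_k^2\Big)^{1/2}+\sum_k|e_k|+\sqrt K\,\Big|\frac{\widehat\Lambda}{q\Lambda}-1\Big|=O_p\big((\rho+c)\sqrt K\big).
\]
Hence
\begin{equation}\label{eq:V}
\widehat V^{1/2}=\{1+o_p(1)\}\,\rho\,\Xi^{1/2}+O_p(r_n),\qquad\Xi=\nu^{-1}\sum_k\xi_k^2 .
\end{equation}
As $E(\Xi)\le C$, the general bound on $\widehat V$ follows.

Now let $h$ be bounded, so that $r_n=o(\rho)$. It remains to show that $\Xi=I_n+o_p(1)$. Put $\qv{\xi_k}=\sum_tb_{k,t}^2\Delta\qv W_t$. By Proposition \ref{prop:mom}(ii), $\|\qv{\xi_k}\|_2\le CK$. By (iv) and (\ref{eq:ros}), $\sum_kE(\xi_k^4)\le C(K^3+K^4\delta)\le CK^3$. The variables $\xi_k^2-\qv{\xi_k}$ are centered, and orthogonal when their indices differ by at least four. Therefore
\[
\Xi=\sum_t\omega_t\Delta\qv W_t+O_p(K^{-1/2}),\qquad\omega_t=\nu^{-1}\sum_{k=1}^Kb_{k,t}^2 .
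\]
The sequence $\omega$ is bounded and has total variation $O(K)$. By summation by parts and Proposition \ref{prop:mom}(iii), we may replace $\Delta\qv W_t$ by $\Delta A_t=Y_t/n$ at a cost of $O_p(K\delta)$. On $[6\ell,(K+1)\ell]$, $\omega$ is periodic with period $\ell=o(n)$ and mean $n/(K\ell)\to1$. Since $Y$ is C-tight by Theorem \ref{thm:fluct}, we get $n^{-1}\sum_t\omega_tY_t=A_n+o_p(1)=I_n+o_p(1)$.
\end{proof}

Membership in $\cM_n$ does not restrict $\alpha$. For a Poisson model, let $P_h$ be the joint law of the counts and the reports when $\alpha=1-h/\sqrt\Lambda$ and $\beta,g,q,f$ are unchanged.

\begin{theorem}\label{thm:rec}
Along any sequence of models in $\cM_n$ with $h$ bounded,
\[
\widehat\Lambda/(q\Lambda)\to1,\qquad\widehat\rho/\rho\to1,\qquad\widehat N-N_n\to0,\qquad\widehat I-I_n\to0
\]
in probability. If the models are Poisson, then for every fixed $h'\ge0$,
\begin{equation}\label{eq:LR}
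\log\frac{dP_{h'}}{dP_0}=-h'\widehat N-\frac{h'^2}{2}\widehat I+o_p(1).
\end{equation}
\end{theorem}

\begin{proof}
Here $c=\rho h$ is bounded and $r_n=o(\rho)$. By Theorem \ref{thm:fluct}, $N_n$ and $1/I_n$ are $O_p(1)$. The first assertion now follows from Lemma \ref{lem:stat} and $Y_n-1=\rho N_n$.

The law of the reports given the counts does not involve $\alpha$. Put $a=h'/\sqrt\Lambda$, which tends to zero, $y_t=(g*X)_t$ and $x_t=ay_t/(\beta+y_t)\in[0,a]$. The log likelihood ratio is
\[
\sum_t\{X_t\log(1-x_t)+ay_t\}=-\sum_tx_t(X_t-\beta-y_t)-\frac12\sum_tX_tx_t^2+O(a^3S_n),
\]
and $a^3S_n=O_p(a)$. We have $X_t-\beta-y_t=\varepsilon_t-(1-\alpha)y_t$ and $(a-x_t)(\beta+y_t)=a\beta$. Hence
\[
\Big\|\sum_t(a-x_t)\varepsilon_t\Big\|_2^2\le a^2\beta n,\qquad\sum_t(a-x_t)y_t\le a\beta n,\qquad E\sum_tX_t(a^2-x_t^2)\le2a^2\beta n .
\]
Both $a^2\beta n$ and $(1-\alpha)a\beta n$ are $O(m/n)$, so $x_t$ may be replaced by $a$. This leaves
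\[
-a(M_n-\beta n)-a^2S_n/2+o_p(1)=-h'N_n-h'^2I_n/2+o_p(1),
\]
which proves (\ref{eq:LR}).
\end{proof}

\begin{remark}
The quadratic form in (\ref{eq:LR}) is familiar from the critical CIR diffusion; see, for example, Ben Alaya et al.\ (2020). Here the left side depends on the unobserved counts and on $\beta$ and $g$, whereas $\widehat N$ and $\widehat I$ depend on the reports alone. Maximizing the quadratic also gives an estimator. For Poisson models with known $q$, put $\widehat\alpha=1+\widehat N/\{\widehat I\,|\widehat\Lambda/q|^{1/2}\}$. Under the conditions of Theorem \ref{thm:fluct}, the two theorems yield
\[
n\sqrt{\beta/m}\,(\widehat\alpha-\alpha)\stackrel{d}{\longrightarrow}\int_0^1\sqrt{\cY}\,dB\Big/\int_0^1\cY\,du .
\]
\end{remark}

\section{Unit Root Test}\label{sec:urt}

We test $\texttt H_0:\alpha=1$ against $\texttt H_1:\alpha<1$. Fix a level $\zeta\in(0,1)$ and a local alternative $\bar h>0$. Let $T_{\rho,h}=\cN(1)+(\bar h/2)\cI(1)$, where the processes solve (\ref{eq:sde}) with parameters $(\rho,h)$. Let $z(\rho)$ be the $\zeta$-quantile of $T_{\rho,0}$.

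\begin{lemma}\label{lem:quant}
For $\rho\in[0,C_0]$ and $h\ge0$, the law of $T_{\rho,h}$ has no atoms. The function $z$ is continuous on $[0,C_0]$, and $\min_\rho\rho z(\rho)>-1$.
\end{lemma}

\begin{proof}
The variable $T_{0,h}$ is normal with mean $\bar h/4-h/2$ and variance $1/2$. For $\rho>0$, the process $Z=\cY/\rho^2$ solves
\[
dZ=(\theta-cZ)du+\sqrt Z\,dB,\qquad Z(0)=0,
\]
with $\theta=\rho^{-2}$ and $c=\rho h$. Moreover $1+\rho T_{\rho,h}=\rho^2G$, where $G=Z(1)+a\int_0^1Z$ and $a=\rho\bar h/2$.

Hold $a$ and $c$ fixed and vary $\theta$. For $\theta=1/4$, $Z$ is the square of a centered Ornstein--Uhlenbeck process. Then $G$ is a Gaussian quadratic form, distributed as $\sum_i\gamma_iG_i$ with independent $\chi^2_1$ variables $G_i$ and summable $\gamma_i\ge0$, not all zero. The sum of independent solutions with parameters $\theta_1$ and $\theta_2$ is a solution with parameter $\theta_1+\theta_2$ (Shiga and Watanabe, 1973). So for general $\theta$ the same representation holds with $G_i\sim\chi^2_{4\theta}$. Thus $T_{\rho,h}$ has a density, and its support is $[-1/\rho,\infty)$.

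It follows that the quantile is unique and that $\rho z(\rho)>-1$. The tightness and uniqueness argument of Theorem \ref{thm:fluct}, applied to the solutions of (\ref{eq:sde}) themselves, shows that the law of $T_{\rho,0}$ is weakly continuous in $\rho\in[0,C_0]$. Hence $z$ is continuous, and the minimum is attained.
\end{proof}

With $J=H^{1/8}$, our test $\varphi_n$ rejects $\texttt H_0$ if at least one of the following holds:
\begin{gather}
\widehat Y-1+(\bar h/2)\,\widehat\rho\,\widehat I<\widehat\rho\,z(\widehat\rho),\label{eq:rule1}\\
R_n\le J^{3/2}\big(1+R_{\lfloor n/J\rfloor}\big).\label{eq:rule2}
\end{gather}
When $\widehat\rho>0$, rule (\ref{eq:rule1}) reads $\widehat N+(\bar h/2)\widehat I<z(\widehat\rho)$. Rule (\ref{eq:rule2}) serves only for distant alternatives, where the cumulative reports grow linearly instead of quadratically.

For a Poisson model, let $\pi_n^*$ be the power at $P_{\bar h}$ of the most powerful level $\zeta$ test of $P_0$. This is the power of an oracle who sees the complete counts and knows all nuisance parameters.

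\begin{theorem}\label{thm:test}
The test $\varphi_n$ has the following properties.
\begin{enumerate}
\item[(a)] Along any sequence in $\cM_n$ with $(\rho,h)\to(\rho_*,h_*)$ finite, $E(\varphi_n)\to P\{T_{\rho_*,h_*}<z(\rho_*)\}$. In particular, $E(\varphi_n)\to\zeta$ uniformly over the models in $\cM_n$ with $\alpha=1$.
\item[(b)] $E_{\bar h}(\varphi_n)-\pi_n^*\to0$ uniformly over the Poisson models in $\cM_n$.
\item[(c)] Along any sequence in $\cM_n$ with $h\to\infty$, $E(\varphi_n)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Uniform convergence is equivalent to convergence along every sequence of models, and we may pass to subsequences on which $\rho$ converges.

(a) By (\ref{eq:rep}) and Proposition \ref{prop:mom}, $R_n/(q\Lambda)=I_n+o_p(1)$, which is bounded away from zero in probability. By (\ref{eq:small}) and Proposition \ref{prop:mom}(i),
\[
E\big(1+R_{\lfloor n/J\rfloor}\big)/(q\Lambda)\le C\delta^2+CJ^{-1}(J^{-1}+\delta)\le CJ^{-2}.
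\]
So (\ref{eq:rule2}) has probability tending to zero. The claim follows from Theorems \ref{thm:fluct} and \ref{thm:rec} and Lemma \ref{lem:quant}.

(b) Let $\mathcal L_n=dP_{\bar h}/dP_0$, $k_n=\exp\{-\bar hz(\rho)\}$ and $\varphi_n^*=1\{\mathcal L_n>k_n\}$. By (\ref{eq:LR}) and Lemma \ref{lem:quant}, $\varphi_n=\varphi_n^*$ with probability tending to one under both $P_0$ and $P_{\bar h}$. In particular $E_0(\varphi_n^*)\to\zeta$. Every test $\phi$ satisfies
\begin{equation}\label{eq:NP}
E_{\bar h}(\varphi_n^*-\phi)-k_nE_0(\varphi_n^*-\phi)=E_0\big(|\varphi_n^*-\phi|\,|\mathcal L_n-k_n|\big)\ge0 .
\end{equation}
Since $k_n$ is bounded, $\pi_n^*\le E_{\bar h}(\varphi_n^*)+o(1)$. The reverse inequality follows by considering the level $\zeta$ test $\varphi_n^*\min\{1,\zeta/E_0(\varphi_n^*)\}$.

(c) Since $U_i\le1/(1-\alpha)=n/(mc)$, we have
\begin{equation}\label{eq:far}
E(Y_t)\le1/c,\qquad E(I_n)\le E(S_n)/\Lambda\le1/c .
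\end{equation}
After passing to a subsequence, one of three cases holds.

\emph{Case 1: $c$ is bounded.} Then $\rho=o(c)$ and $\rho\to0$. By (\ref{eq:id}), $A_n\ge1/2-cI_n-o_p(1)$, so $I_n\ge1/(2+2c)-o_p(1)$. Lemma \ref{lem:stat} gives $\widehat Y-1=-c\{I_n+o_p(1)\}$ and $\widehat\rho=o_p(c)$. As $z$ is bounded and $\widehat I=O_p(1)$, rule (\ref{eq:rule1}) holds with probability tending to one.

\emph{Case 2: $c\to\infty$ and $c\le J^2=H^{1/4}$.} By (\ref{eq:far}) and Lemma \ref{lem:stat}, $\widehat Y$ and $\widehat I$ tend to zero in probability. The left side of (\ref{eq:rule1}) tends to $-1$, while the right side is at least $\min_\rho\rho z(\rho)>-1$.

\emph{Case 3: $c>J^2$.} Let $t=\lfloor n/J\rfloor-p$, so that $t\ge n/(2J)$ for large $n$. By (\ref{eq:id}) and (\ref{eq:far}),
\[
\frac{E(S_t)}{\Lambda}\ge E(I_t)=\frac{t/n-E(Y_t)}{c}\ge\frac{1}{4Jc}.
\]
By (\ref{eq:var}), $\Var(S_t)\le\rho^2\Lambda c^{-2}E(S_t)\le(4\rho^2J/c)\{E(S_t)\}^2$. Hence $S_t\ge\Lambda/(8Jc)$ with probability tending to one. Given the counts, $R_{\lfloor n/J\rfloor}$ dominates a binomial variable $B'$ with parameters $S_t$ and $q$, for which the conditional mean of $1/(1+B')$ is at most $1/(qS_t)$. Thus $1/(1+R_{\lfloor n/J\rfloor})=O_p(Jc/(q\Lambda))$. Also $R_n=O_p(q\Lambda/c)$ by (\ref{eq:far}). The product is $O_p(J)$, so (\ref{eq:rule2}) holds with probability tending to one.
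\end{proof}

\section{Sharpness of the Conditions}\label{sec:sharp}

We say that tests $\phi_n$ have asymptotic level $\zeta$ over a sequence of classes if $\limsup_n\sup E(\phi_n)\le\zeta$, where the supremum is over the models with $\alpha=1$ in the $n$th class.

\begin{theorem}\label{thm:lower}
All models in this statement are Poisson.
\begin{enumerate}
\item[(a)] Suppose that $\limsup p_n/n>0$. For every sufficiently large fixed $\beta$ the following holds. If $\phi_n$ has asymptotic level $\zeta$ over the completely observed INARCH($p_n$) models with intercept $\beta$, then $\limsup\{\pi_n^*-E_{\bar h}(\phi_n)\}>0$ in the first-order model with that intercept.
\item[(b)] Take any sequence of models satisfying (A) and $m\le\delta n$, with $\beta m$ bounded and $q=O((m/n)^2)$. Let $\phi_n$ be based on the reports, and possibly on all nuisance parameters. If $\limsup E_0(\phi_n)\le\zeta$, then $\liminf\{\pi_n^*-E_{\bar h}(\phi_n)\}>0$.
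\item[(c)] Let $\delta$ in (A) be replaced by a constant $\delta_0>0$. Then each first-order alternative with $h\le\delta_0$ has exactly the same law as a model with $\alpha=1$ satisfying (A).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $u_0\in(0,1)$ such that $p_n\ge j_n=\lfloor u_0n\rfloor$ infinitely often. Let $a=\bar h/(n\sqrt\beta)$. The alternative $P_{\bar h}$ has conditional mean $\lambda_t=\beta+(1-a)X_{t-1}$. Let $P'$ have conditional mean $\lambda_t+aX_{t-j_n}$. Then $P'$ has a unit root and order $j_n$.

First let $n$ and $\beta$ tend to infinity together, in any manner, so that $\rho\to0$. Under $P_{\bar h}$, Theorem \ref{thm:fluct} with $p=1$ and $\delta=1/n$ gives $\max_t|X_t/(\beta n)-t/n|\to0$ in probability. Put $x_t=aX_{t-j_n}/\lambda_t$, which vanishes for $t\le j_n$. Then $\max_tx_t=O_p(a)$, $\max_t\lambda_tx_t^2=O_p(1/n)$, and
\[
\sum_t\lambda_tx_t^2\stackrel{p}{\longrightarrow}\bar h^2s^2,\qquad s^2=\int_{u_0}^1\frac{(u-u_0)^2}{u}\,du<\frac12 .
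\]
Moreover $\sum_tx_t^4(\lambda_t+3\lambda_t^2)\to0$ in probability. This is the conditional Lyapunov condition for $\sum_tx_t\varepsilon_t$, and it also implies $\sum_tx_t^2\varepsilon_t=o_p(1)$. The martingale central limit theorem gives, under $P_{\bar h}$,
\[
\log\frac{dP'}{dP_{\bar h}}=\sum_t\{X_t\log(1+x_t)-\lambda_tx_t\}=\sum_tx_t\varepsilon_t-\frac{\bar h^2s^2}{2}+o_p(1)\stackrel{d}{\longrightarrow}N\Big(-\frac{\bar h^2s^2}{2},\bar h^2s^2\Big).
\]
By Le Cam's first and third lemmas and the Neyman--Pearson lemma, the largest power at $P_{\bar h}$ of a level $\zeta'$ test of $P'$ converges to $\Phi(\Phi^{-1}(\zeta')+\bar hs)$, where $\Phi$ is the standard normal distribution function. By Theorem \ref{thm:test}, $\pi_n^*\to\Phi(\Phi^{-1}(\zeta)+\bar h/\sqrt2)$.

Choose $\zeta'>\zeta$ so that the first limit is smaller than the second. Both limits hold however $n$ and $\beta$ tend to infinity. Hence the two powers differ by at least a positive constant whenever $n$ and $\beta$ both exceed some threshold. Fix such a $\beta$. For all large $n$ with $p_n\ge j_n$, the test $\phi_n$ has level $\zeta'$ at $P'$, and the claim follows.

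(b) The completely observed models belong to $\cM_n$, and $\mathcal L_n$ and $\varphi_n^*$ depend only on the counts. So the facts about them in the proof of Theorem \ref{thm:test}(b) still hold. Suppose the claim fails along a subsequence, on which we may assume that $\rho$ converges. Then the right side of (\ref{eq:NP}), with $\phi=\phi_n$, tends to zero. The limit law of $\mathcal L_n$ under $P_0$ has no atoms, so $E_0|\varphi_n^*-\phi_n|\to0$.

On the event $\{R_n=0\}$ the test $\phi_n$ is constant. Therefore
\[
E_0|\varphi_n^*-\phi_n|\ge\min_{i\in\{0,1\}}P_0(R_n=0,\ \varphi_n^*=i).
\]
Since $q\to0$, for large $n$ we have $P_0(R_n=0|\cF_n)\ge(1-q)^{S_n}\ge e^{-2qS_n}$. Also $qS_n=O_p(q\Lambda)=O_p(\beta m)=O_p(1)$. As $P_0(\varphi_n^*=1)\to\zeta\in(0,1)$, the minimum is bounded away from zero. This is a contradiction.

(c) This is the count version of the observational equivalence argument of Cochrane (1991), Blough (1992) and Faust (1996). Let $a=1-\alpha=h/(n\sqrt\beta)$. Take the unit root model with the same $\beta$, $g_1=1-a$ and $g_n=a$. Lag $n$ does not affect the sample, so the two laws agree. In the new model $m\ge1$, and
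\[
E\{(L-p)_+^2\}\le an^2=hn/\sqrt\beta\le\delta_0n\sqrt{m/\beta}=\delta_0\rho nm .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:iff}
Consider all completely observed Poisson INARCH($p_n$) models started at zero, with nonnegative coefficients and $\beta\ge1/C_0$. Fix $\zeta\in(0,1)$ and $\bar h>0$. There are tests with asymptotic level $\zeta$ over this class, whose power at $\alpha=1-(\bar h/n)\sqrt{m/\beta}$ is at least $\pi_n^*-o(1)$ uniformly over the class, if and only if $p_n/n\to0$.
\end{corollary}

\begin{proof}
If $p_n/n\to0$, apply Theorem \ref{thm:test} with $\delta=p_n/n$. Otherwise apply Theorem \ref{thm:lower}(a).
\end{proof}

\section{Discussion and Future Research}\label{sec:disc}

For Poisson models in the class $\cM_n$, the unit root problem reduces asymptotically to two statistics and one estimable scalar $\rho$. The intercept, the lag distribution, the reporting probability and the delay distribution cost no power to first order. For a fixed model of finite order, the expected number of reports near the unit root is of order $qn^2$. The results then say that the power of complete observation is attainable precisely when this number diverges.

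The theory is asymptotic, and no simulations or data analysis are reported here. The choices of $K$ and $J$ were made for the proofs. The drift is estimated at a logarithmic rate, as in Lu (2026), so convergence may be slow, and the test would need calibration before use in moderate samples. Optimality is proved for Poisson counts at the chosen $\bar h$. At other local alternatives the limiting power is that of the oracle's test against $\bar h$.

The argument uses the start at zero, a constant reporting mechanism, and a conditional variance proportional to the mean. The last assumption covers negative binomial laws with a fixed variance-to-mean ratio, but not those with a fixed shape parameter, whose variance is quadratic in the mean. Quadratic variances, an unknown initial history of the same order as the later counts, and the best honest power when $p_n/n$ has a positive limit remain open.

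\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

Barczy, M., Isp\'any, M. and Pap, G. (2011). Asymptotic behavior of unstable INAR($p$) processes. \emph{Stochastic Process. Appl.} 121, 583--608.

Barreto-Souza, W. and Chan, N.H. (2024). Nearly unstable integer-valued ARCH process and unit root testing. \emph{Scand. J. Statist.} 51, 402--424. arXiv:2107.07963.

Ben Alaya, M., Kebaier, A. and Tran, N.K. (2020). Local asymptotic properties for Cox--Ingersoll--Ross process with discrete observations. \emph{Scand. J. Statist.} 47. arXiv:1708.07070.

Blough, S.R. (1992). The relationship between power and level for generic unit root tests in finite samples. \emph{J. Appl. Econometrics} 7, 295--308.

Chan, N.H. and Wei, C.Z. (1987). Asymptotic inference for nearly nonstationary AR(1) processes. \emph{Ann. Statist.} 15, 1050--1063.

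Chang, Y. and Park, J.Y. (2002). On the asymptotics of ADF tests for unit roots. \emph{Econometric Rev.} 21, 431--447.

Cochrane, J.H. (1991). A critique of the application of unit root tests. \emph{J. Econom. Dynam. Control} 15, 275--284.

Drost, F.C., van den Akker, R. and Werker, B.J.M. (2009). The asymptotic structure of nearly unstable non-negative integer-valued AR(1) models. \emph{Bernoulli} 15, 297--324.

Elliott, G., Rothenberg, T.J. and Stock, J.H. (1996). Efficient tests for an autoregressive unit root. \emph{Econometrica} 64, 813--836.

Faust, J. (1996). Near observational equivalence and theoretical size problems with unit root tests. \emph{Econometric Theory} 12, 724--731.

Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. \emph{J. Time Series Anal.} 27, 923--942.

Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. \emph{J. Amer. Statist. Assoc.} 104, 1430--1439.

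Goldenshluger, A. and Nemirovski, A. (1997). Adaptive de-noising of signals satisfying differential inequalities. \emph{IEEE Trans. Inform. Theory} 43, 872--889.

Hall, P. and Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Herrera-Mar\'in, M. (2026). Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes. arXiv:2609.38268.

Jacod, J., Li, Y., Mykland, P.A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119, 2249--2276.

Jacod, J. and Shiryaev, A.N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Jaisson, T. and Rosenbaum, M. (2015). Limit theorems for nearly unstable Hawkes processes. \emph{Ann. Appl. Probab.} 25, 600--631.

Lu, Y. (2026). Estimation of the intercept parameter in integrated Galton--Watson processes. arXiv:2601.06317.

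Lu, Y. and Isp\'any, M. (2026). Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339.

Michel, J. (2020). The limiting distribution of a non-stationary integer valued GARCH(1,1) process. \emph{J. Time Series Anal.} 41, 351--356.

Ng, S. and Perron, P. (2001). Lag length selection and the construction of unit root tests with good size and power. \emph{Econometrica} 69, 1519--1554.

Phillips, P.C.B. (1987). Towards a unified asymptotic theory for autoregression. \emph{Biometrika} 74, 535--547.

Said, S.E. and Dickey, D.A. (1984). Testing for unit roots in autoregressive-moving average models of unknown order. \emph{Biometrika} 71, 599--607.

Shiga, T. and Watanabe, S. (1973). Bessel diffusions as a one-parameter family of diffusion processes. \emph{Z. Wahrsch. Verw. Gebiete} 27, 37--46.

Wei, C.Z. and Winnicki, J. (1989). Some asymptotic results for the branching process with immigration. \emph{Stochastic Process. Appl.} 31, 261--282.

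Wilting, J. and Priesemann, V. (2018). Inferring collective dynamical states from widely unobserved systems. \emph{Nature Communications} 9, 2325.

Yamada, T. and Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11, 155--167.

\endgroup
\end{document}
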